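\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{{\bf 1}}
\newcommand{\tG}{\widetilde G}
\newcommand{\ts}{\tilde\sigma}
\newcommand{\QT}{\mathcal{QT}}
\newcommand{\EQT}{\mathcal{EQT}}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cN}{\mathcal N}

\title{Convergence of the defect-correction doubling algorithm for stochastic matrix equations, with exact rates for a class of quasi-Toeplitz problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyse the defect-correction doubling algorithm of Bini and Meini for the equation $X=B_{-1}+B_0X+B_1X^2$ of a quasi-birth-and-death process with finitely or countably many phases. If the row sums of $B_{-1}$ are bounded away from zero, the algorithm never breaks down for a substochastic initial approximation. If moreover the minimal solution $G$ is stochastic and uniformly ergodic, we characterize the stochastic initial approximations that give convergence in norm, and show that this convergence is always quadratic. For nondegenerate nearest-neighbour walks in the quarter plane, with negative phase drift and nonpositive mean level drift, we prove quadratic convergence when the initial approximation is the Toeplitz part of $G$ completed to a stochastic matrix. This includes problems where $G$ and the dual solution both have spectral radius one. When the interior level drift is positive and the mean level drift is negative, we find the exact convergence factors for two families of initial approximations, apart from one explicitly described exceptional case.
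\end{abstract}

\section{Introduction}
Let $B_{-1},B_0,B_1$ be nonnegative matrices, of finite or countable size, with stochastic sum. They define a quasi-birth-and-death (QBD) process, whose analysis rests on the minimal nonnegative solution $G$ of
\begin{equation}\label{eq:qme}
X=B_{-1}+B_0X+B_1X^2,
\end{equation}
see \cite{LR}. We write $V$ for the minimal nonnegative solution of the dual equation, in which $B_{-1}$ and $B_1$ are exchanged, and we set $\tau=\rho(V)$. For random walks in the quarter plane, the coefficients are infinite quasi-Toeplitz matrices \cite{BMMR}.

The Structure-preserving Doubling Algorithm (SDA) is a standard solver for such equations \cite{BIM,HLL}. Bini and Meini \cite{BM} modified it so that it refines a given approximation $\tG$ and produces a sequence $G_k$. For finite stochastic $G$ and $\tG$ they obtained the bound
\begin{equation}\label{eq:bm}
\limsup_k\|G-G_k\|^{1/2^k}\le\tau\ts ,
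\end{equation}
where $\ts$ is the second largest modulus of an eigenvalue of $G$. They also proved convergence in a Banach algebra when $\rho(G)\rho(V)<1$. Both results assume that no breakdown occurs, as does the convergence theorem of the recent general framework \cite[Theorem 6.1]{Liu}.

The main application in \cite{BM} is to walks for which $G$ is stochastic although the level drifts upwards in the interior of the quadrant. For these walks, which include all three test problems of \cite{BM}, one has $\rho(G)=\rho(V)=1$, so the Banach algebra result does not apply. The norm convergence theorems of \cite{BMM} for fixed point iterations assume $B_{-1}\one>B_1\one$ and do not apply either. The treatment of the critical case in \cite{HLL,Liu} relies on the Jordan structure of a finite pencil. We know of no earlier proof that the algorithm converges on these problems.

In this paper we give such a proof and we sharpen \eqref{eq:bm}. Throughout we assume that
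\begin{equation}\label{eq:A}
B_{-1}\one\ge\theta\one\quad\hbox{for some }\theta>0,
\end{equation}
where $\one$ is the vector of ones. We say that convergence is quadratic if the left-hand side of \eqref{eq:bm} is less than $1$. The results are the following.
\begin{enumerate}
\item There is no breakdown for any substochastic $\tG$ (Proposition~\ref{pr:sda}). If $G$ is stochastic and uniformly ergodic, then for stochastic $\tG$ convergence in norm is equivalent to a tightness condition, and also to \eqref{eq:bm} (Theorem~\ref{th:gen}).
\item Consider a nondegenerate nearest-neighbour walk with negative phase drift and nonpositive mean level drift. If $\tG$ is the Toeplitz part of $G$ completed to a stochastic matrix, then $\ts$ can be replaced in \eqref{eq:bm} by an explicit number $\kappa<1$ (Theorem~\ref{th:qp}). This holds even when $\tau=\ts=1$. If the interior level drift is positive, we also show that a stochastic extended quasi-Toeplitz $\tG$ gives convergence exactly when its limit part is nonzero.
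\item If the interior level drift is positive and the mean level drift is negative, we prove matching lower bounds for two families of initial approximations (Theorem~\ref{th:exact}). In one case, which does not occur in the tests of \cite{BM}, a hyperplane of initial approximations is excluded. For the first two tests the exact factor is $3/4$ with one initial approximation of \cite{BM}, and about $0.628$ and $0.418$ with the other.
\end{enumerate}

Several tools come from earlier work. That doubling computes the iterates of index $2^k$ of a fixed point iteration goes back to Anderson \cite{And}; see also \cite{Chi}. The interpretation of such iterates as absorption probabilities is found in \cite{LR,HN}. The kernel curve of a walk is used as in \cite{FIM,Miy}, and quasi-compactness on weighted spaces is a standard method \cite{HH}. The spectrum of the rate matrix of a tandem network was studied in \cite{KST}.

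The paper is organized as follows. Section~\ref{sec:prel} recalls the algorithm and Section~\ref{sec:err} derives a formula for its error. Section~\ref{sec:stoc} treats a general stochastic $G$, and Section~\ref{sec:qt} treats walks in the quarter plane. Section~\ref{sec:tests} applies the results to the tests of \cite{BM}, and Section~\ref{sec:con} concludes.

\section{Preliminaries on SDA}\label{sec:prel}
Rows and columns are indexed by the phases $0,1,\ldots$. The symbol $\|\cdot\|$ denotes the infinity norm, and inverses are taken in the Banach algebra of matrices of finite norm. Given $\tG$, set $N=(I-B_0-B_1\tG)^{-1}$ and
\[
E_0=NB_{-1},\qquad P_0=E_0-\tG,\qquad F_0=Q_0=NB_1 .
\]
The algorithm of \cite{BM} computes
\begin{equation}\label{eq:sda}
\begin{aligned}
E_{k+1}&=E_k(I-Q_kP_k)^{-1}E_k,& P_{k+1}&=P_k+F_k(I-P_kQ_k)^{-1}P_kE_k,\\
F_{k+1}&=F_k(I-P_kQ_k)^{-1}F_k,& Q_{k+1}&=Q_k+E_k(I-Q_kP_k)^{-1}Q_kF_k,
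\end{aligned}
\end{equation}
and returns $G_k=\tG+P_k$. (We have corrected misprints in $Q_0$ and $Q_{k+1}$ in the arXiv version of \cite{BM}.) A breakdown is the failure of one of these inverses to exist.

If $X$ is substochastic, then $\|B_0+B_1X\|\le1-\theta$ by \eqref{eq:A}, so we may define
\[
\Phi(X)=(I-B_0-B_1X)^{-1}B_{-1}.
\]
The map $\Phi$ is continuous, fixes $G$, and preserves both substochastic and stochastic matrices. We write
\[
X_m=\Phi^m(\tG),\qquad \Pi_m=X_1X_2\cdots X_m,\qquad H=G-\tG .
\]

Some condition like \eqref{eq:A} is needed to exclude breakdown. For instance, take two phases, $B_0=0$, $B_1=e_0e_1^T$, $B_{-1}=\frac12e_1\one^T$ and $\tG=\one e_0^T$. The level drift is negative, but $N$ does not exist.

\section{The error of the defect-correction algorithm}\label{sec:err}
\subsection{Absence of breakdown}
\begin{proposition}\label{pr:sda}
If $\tG$ is substochastic, then \eqref{eq:sda} has no breakdown, and $G_k=X_{2^k}$, $E_k=\Pi_{2^k}$.
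\end{proposition}
\begin{proof}
Let $m=2^k$. We show by induction that, whenever $X=\tG+Y$ is substochastic, $I-Q_kY$ is invertible and $W=(I-Q_kY)^{-1}E_k$ satisfies
\[
W=\Phi(X)\Phi^2(X)\cdots\Phi^m(X),\qquad \Phi^m(X)=\tG+P_k+F_kYW .
\]
The proposition is the case $Y=0$. For $k=0$ the claim follows from $I-Q_0Y=N(I-B_0-B_1X)$.

Assume the claim for $k$. Then $\tG+P_k=X_m$ is substochastic, so $I-Q_kP_k$ is invertible, and hence so is $I-P_kQ_k$. Put $Y'=P_k+F_kYW$. Since $\tG+Y'=\Phi^m(X)$, the matrix $W'=(I-Q_kY')^{-1}E_k$ exists, and
\[
\begin{bmatrix}I-Q_kY&-E_k\\-Q_kF_kY&I-Q_kP_k\end{bmatrix}
\begin{bmatrix}WW'\\W'\end{bmatrix}=\begin{bmatrix}0\\E_k\end{bmatrix}.
\]
The diagonal blocks are invertible, and their Schur complements are $I-Q_kY'$ and $I-Q_{k+1}Y$. The first is invertible, hence so is the second. Block elimination gives
\[
(I-Q_{k+1}Y)WW'=E_{k+1},\qquad W'=(I-Q_kP_k)^{-1}(E_k+Q_kF_kYWW').
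\]
Therefore $\Phi^{2m}(X)-\tG=P_k+F_kY'W'=P_{k+1}+F_{k+1}YWW'$, as required.
\end{proof}

For stochastic $\tG$, a variant in \cite[Section 4.2]{BM} replaces $E_0$ by $E_0-\one u^T$. Its analysis there assumes that $V$ is diagonalizable. By Proposition~\ref{pr:sda} we have $P_k\one=0$ and $E_k\one=\one$. An induction on \eqref{eq:sda} then shows that this replacement changes $E_k$ and $Q_k$ only by terms of the form $\one x^T$, and leaves $P_k$ and $F_k$ unchanged. Hence our results on $G_k$ hold for this variant too, with no assumption on $V$.

\subsection{An error formula}
Consider the QBD process with levels in $\mathbb Z$. The matrices $G$ and $V$ give the phase at the first passage one level down and one level up, respectively. Stop the process when it reaches level $0$ or level $m+1$, and define the following matrices of exit probabilities:
\[
\begin{array}{l|cc}
&\hbox{exit at level }0&\hbox{exit at level }m+1\\\hline
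\hbox{start at level }1&\Gamma_m&U_m\\
\hbox{start at level }m&D_m&V_m
\end{array}
\]
As $m$ grows, $\Gamma_m\uparrow G$ and $V_m\uparrow V$ entrywise. Moreover $U_m\le V^m$ and $D_m=\Gamma_1\cdots\Gamma_m$. By \eqref{eq:A},
\[
\Gamma_m\one=\one-U_m\one\ge\theta\one,\qquad V_m\one=\one-D_m\one\le(1-\theta^m)\one .
\]

Now let the process return from level $m+1$ to level $m$ in one step, with transition matrix $\tG$. We call this the \emph{modified chain}. By conditioning on the first step and induction on $r$, its first passage matrix from level $m+1-r$ to level $m-r$ is $X_r$. Set $Z_m=(I-\tG V_m)^{-1}$. The vector $Z_m\one$ gives the expected number of visits to level $m+1$ before level $0$, starting at level $m+1$.

\begin{lemma}\label{le:err}
If $\tG$ is substochastic, then $\|G-X_m\|\le2\|U_m\|$ and
\begin{equation}\label{eq:err}
G-X_m=U_mZ_mHG^m,\qquad G^m-\Pi_m=V_mZ_mHG^m .
\end{equation}
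\end{lemma}
\begin{proof}
The strong Markov property gives
\[
\begin{aligned}
G&=\Gamma_m+U_mG^{m+1},& X_m&=\Gamma_m+U_m\tG\Pi_m,\\
G^m&=D_m+V_mG^{m+1},& \Pi_m&=D_m+V_m\tG\Pi_m.
\end{aligned}
\]
With $\Delta=G^{m+1}-\tG\Pi_m$ we get $G-X_m=U_m\Delta$, $G^m-\Pi_m=V_m\Delta$ and $\|\Delta\|\le2$. Finally, $\Delta=HG^m+\tG V_m\Delta$.
\end{proof}

\section{The stochastic case}\label{sec:stoc}
In this section $G$ and $\tG$ are stochastic. Define
\[
\ts=\lim_m\,\sup_{i,i'}\|(e_i-e_{i'})^TG^m\|_1^{1/m}.
\]
For finite matrices this is the quantity in \eqref{eq:bm}. In general, $\ts<1$ means that $G$ is uniformly ergodic, that is, $G^m\to\one\gamma^T$ in norm for a probability vector $\gamma$. In that case $\|G^m-\one\gamma^T\|^{1/m}\to\ts$.

We say that $\tG$ is \emph{tight} if there is a finite set $\mathcal F$ of phases such that
\begin{equation}\label{eq:tight}
\inf_i\sum_{j\in\mathcal F}(\tG\,\Pi_r)_{ij}>0\quad\hbox{for infinitely many }r .
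\end{equation}
The next lemma controls the factor $Z_m$ in \eqref{eq:err}. It does not need $I-\tG V$ to be invertible.

\begin{lemma}\label{le:Z}
We have $\|Z_m\|^{1/m}\to1$ if either {\rm(i)} $\|U_m\|\to0$, or {\rm(ii)} $\ts<1$ and $\tG$ is tight.
\end{lemma}
\begin{proof}
Clearly $\|Z_m\|\ge1$. In case (i), $1-\|V_m\|\ge\prod_{\ell\le m}(1-\|U_\ell\|)$. The factors are at least $\theta$ and tend to $1$, which proves the claim.

In case (ii), choose $j_0$ with $\gamma_{j_0}>0$, and $s_0$ such that column $j_0$ of $G^{s_0}$ is positive. Choose $\ell_0$ such that $(\Gamma_{\ell_0}^{s_0})_{jj_0}>0$ for all $j\in\mathcal F\cup\{j_0\}$. Fix $r\ge\ell_0$ for which the infimum in \eqref{eq:tight} is a number $\delta>0$. From level $m-r$ and a phase in $\mathcal F$, level $0$ is reached before level $m+1$ with probability at least
\[
p_m=\min_{j\in\mathcal F}e_j^T\Gamma_{r+1}\cdots\Gamma_m\one .
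\]
Given $\epsilon>0$, choose $s$ with $(G^s)_{j_0j_0}>e^{-\epsilon s}$. Then choose $\ell_1>r$, congruent to $r$ modulo $s_0$, with $(\Gamma_{\ell_1}^s)_{j_0j_0}>e^{-\epsilon s}$. For $m\ge\ell_1$ we have
\[
p_m\ge\min_{j\in\mathcal F}(\Gamma_{\ell_0}^{\ell_1-r})_{jj_0}\;e^{-\epsilon m}\,\theta^s ,
\]
and the minimum is positive. Hence $p_m^{1/m}\to1$.

Divide the path of the modified chain into rounds. A round starts at a visit to level $m+1$ and ends at the next visit to level $m-r$. The following round starts at the next return to level $m+1$. After each visit to level $m+1$, the chain goes straight down to level $m-r$ with probability at least $\theta^r$. So a round contains on average at most $\theta^{-r}$ such visits. Whatever its initial phase, a round is the last one before level $0$ with probability at least $\delta p_m$. Thus $\|Z_m\|\le\theta^{-r}/(\delta p_m)$.
\end{proof}

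\begin{theorem}\label{th:gen}
Assume \eqref{eq:A}, and let $G$ and $\tG$ be stochastic with $\ts<1$. The following are equivalent:
\begin{enumerate}
\item[\rm(a)] $\|G-G_k\|\to0$;
\item[\rm(b)] $\tG$ is tight;
\item[\rm(c)] $\limsup_m\|G-X_m\|^{1/m}\le\tau\ts$.
\end{enumerate}
In particular, convergence in norm implies \eqref{eq:bm}.
\end{theorem}
\begin{proof}
Since $H\one=0$, we have $HG^m=H(G^m-\one\gamma^T)$. So (b) implies (c) by \eqref{eq:err}, Lemma~\ref{le:Z} and $U_m\le V^m$. Since $\tau\le1$, (c) implies (a).

Assume (a), and choose $s$ and $j_0$ with $\inf_i(G^s)_{ij_0}>0$. By continuity of $\Phi$, the product $X_{2^k+1}\cdots X_{2^k+s}$ tends to $G^s$. For large $k$, its column $j_0$ is therefore bounded away from zero. Multiplication on the left by a stochastic matrix preserves this property. Hence \eqref{eq:tight} holds with $\mathcal F=\{j_0\}$ and $r=2^k+s$.
\end{proof}

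For finite matrices tightness is automatic. So, under the hypotheses of the theorem, \eqref{eq:bm} holds for every stochastic $\tG$. This includes the null recurrent case, where the matrix $I-\tG V$ inverted in \cite{BM} is singular.

\section{An application to quasi-Toeplitz matrices}\label{sec:qt}
\subsection{Random walks in the quarter plane}\label{sec:walk}
From a positive phase, the level and the phase change by $(i,j)\in\{-1,0,1\}^2$ with probability $a_{ij}$. From phase $0$ they change by $(i,j)$, with $j\in\{0,1\}$, with probability $b_{ij}$. Set
\[
a(\lambda,z)=\sum a_{ij}\lambda^iz^j,\qquad b(\lambda,z)=\sum b_{ij}\lambda^iz^j,\qquad B(\lambda)=\lambda^{-1}B_{-1}+B_0+\lambda B_1 .
\]
The interior level drift is $\mu_1=\sum ia_{ij}$ and the phase drift is $\mu_2=\sum ja_{ij}$. We assume that the walk is \emph{nondegenerate}, in the following sense:
\begin{itemize}
\item the interior steps are not contained in a closed half-plane whose boundary passes through the origin;
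\item $\sum_jb_{-1,j}>0$ and $\sum_ib_{i,1}>0$;
\item the interior and boundary steps together generate the group $\mathbb Z^2$.
\end{itemize}
These conditions imply \eqref{eq:A}. Unless stated otherwise we also assume
\begin{equation}\label{eq:drift}
\mu_2<0,\qquad d:=\sum_{i,j} ib_{ij}-\frac{\mu_1}{\mu_2}\sum_ib_{i,1}\le0 .
\end{equation}

For $f(z)=\sum f_kz^k$ with summable coefficients, let $T(f)=(f_{j-i})_{i,j\ge0}$. The class $\QT$ consists of the matrices $T(f)+E$, where $E$ has finite norm and its absolute row sums tend to zero. The class $\EQT$ allows in addition a \emph{limit part} $\one v^T$ with $v\in\ell^1$. Both classes are Banach algebras, and the symbol $f$ is additive and multiplicative \cite[Section 2]{BMMR}. The matrices $B_i$ belong to $\QT$.

The \emph{free walk} is the walk on $\mathbb Z^2$ with steps $a_{ij}$. Let $g(z)=\sum g_kz^k$ be the generating function of its change of phase when it first goes one level down. Then $T(g)$ is the Toeplitz part of $G$ \cite{BMMR}. Let $\zeta(\lambda)$ be the generating function of its change of level when it first goes one phase down.

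We recall some standard facts \cite{FIM,Miy}. The set $\Omega=\{(\lambda,z):\lambda,z>0,\ a(\lambda,z)\le1\}$ is compact. In logarithmic coordinates it is strictly convex with smooth boundary, and convexity always refers to these coordinates. On the two projections of $\Omega$,
\[
g(z)=\min\{\lambda:(\lambda,z)\in\Omega\},\qquad \zeta(\lambda)=\min\{z:(\lambda,z)\in\Omega\}.
\]
For complex arguments with these moduli, the two series converge absolutely. They are zeros of the polynomials $\lambda\mapsto\lambda(1-a(\lambda,z))$ and $z\mapsto z(1-a(\lambda,z))$, respectively. We set
\[
\omega=g(1)=\min\Bigl\{1,\ {\textstyle\sum_ja_{-1,j}\big/\sum_ja_{1,j}}\Bigr\},
\]
so that $\omega<1$ exactly when $\mu_1>0$.

Let $z_{\max}$ be the largest value of $z$ in $\Omega$, and let $\cZ=\{z\in[1,z_{\max}):g(z)<1\}$. Since $\mu_2<0$, we have $a(1,y)<1$ for $y$ slightly larger than $1$. So $\cZ$ is a nonempty interval without a largest element. Let $z_*$ minimize $g$ on $\cZ$, and put $g_*=g(z_*)<1$. Either $z_*=1$ or $g'(z_*)=0$. Join $(g_*,z_*)$ to $(1,1)$ and to an interior point $(1,y)$ of $\Omega$. Convexity shows that, for $g_*<r\le1$,
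\begin{equation}\label{eq:geom}
\zeta(r)\le z_*,\qquad a(r,y)<1\ \hbox{ for some }y>1 .
\end{equation}

The levels at the successive visits to phase $0$ form a random walk $S_t$. Its increments have generating function
\[
\beta(\lambda)=b(\lambda,\zeta(\lambda))
\]
and mean $\beta'(1)=d$; we call $d$ the mean level drift. The increments are not constant, because $\zeta$ is not a monomial. Hence $\liminf S_t=-\infty$, so $G$ is stochastic. Also, by Jensen's inequality, $\beta(r)>1$ for every $r<1$ in the projection of $\Omega$.

Let $\lambda_*$ be the largest modulus of a root of $\beta(\lambda)=1$ in the annulus $g_*<|\lambda|<1$, with $\lambda_*=0$ if there is no root. Lemma~\ref{le:root} below shows that there is at most one root. We define
\begin{equation}\label{eq:kappa}
\kappa=\max\{g_*,\lambda_*\}<1 .
\end{equation}

Let $f$ have nonnegative coefficients with $f(1)\le1$, and let $\nu$ be a finitely supported probability vector. We consider the stochastic matrices
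\[
\tG(f,\nu)=T(f)+(\one-T(f)\one)\nu^T\in\EQT ,
\]
whose limit part is $(1-f(1))\one\nu^T$. The two initial approximations used in \cite{BM} are $\tG(\frac12,e_0)$ and $\tG(g,e_0)$.

\subsection{Spectral properties of $G$}
Let $w(z)=(z^j)_{j\ge0}$. For $z\ge1$, let $\ell^\infty_z$ be the space of vectors with $\|x\|_z=\sup_j|x_j|z^{-j}<\infty$. We use the same symbol for the operator norm, so that $\|T(g)\|_z\le g(z)$.

\begin{lemma}\label{le:root}
The equation $\beta(\lambda)=1$ has at most one root in $g_*<|\lambda|<1$, and such a root is real and negative. Its only root on the unit circle is $1$.
\end{lemma}
\begin{proof}
Let $|\lambda|=1$ and $\beta(\lambda)=1$, and write $\zeta=\zeta(\lambda)$. Since $|\zeta|\le1$, we get $\lambda^i\zeta^j=1$ for all boundary steps, and so $|\zeta|=1$. Then $a(\lambda,\zeta)=1$ gives the same identity for all interior steps. The steps generate $\mathbb Z^2$, so $\lambda=1$.

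By \eqref{eq:geom} and Rouch\'e's theorem, in the annulus $\zeta$ depends continuously on the $a_{ij}$. So roots in the open annulus persist under small perturbations. In bounding their number we may therefore assume that all $a_{ij}$ and $b_{ij}$ are positive and that $d<0$.

We use the following facts from \cite[Lemma 2.3.8 and Theorem 5.3.3]{FIM}. The discriminant of $z\mapsto\lambda z(1-a(\lambda,z))$ has exactly two zeros $\lambda_1<\lambda_2$ in the closed unit disc. They are real and interior to the disc, and $\lambda_2$ is the least value of $\lambda$ in $\Omega$. The function $\zeta$ extends analytically to a neighbourhood of the disc cut along $[\lambda_1,\lambda_2]$. It extends continuously to both sides of the cut, and it is nonreal on $(\lambda_1,\lambda_2)$.

Put $q_j(\lambda)=\sum_ib_{ij}\lambda^{i+1}$ and
\[
F(\lambda)=\lambda(1-\beta(\lambda))=\lambda-q_0(\lambda)-q_1(\lambda)\zeta(\lambda).
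\]
By moving a small mass from $b_{00}$ to $b_{-1,0}$, we may assume $F(\lambda_1)\ne0$. For small $\epsilon>0$ we have $|\beta|\le\beta(1+\epsilon)<1$ on the circle $|\lambda|=1+\epsilon$. So $F$ has winding number $1$ on this circle.

On $(\lambda_1,\lambda_2)$, the function $F$ is real only where $q_1=0$. There $\lambda<0$, and $F=(1-b_{00})\lambda-b_{-1,0}-b_{1,0}\lambda^2<0$. Also $F(\lambda_2)<0$, since $\beta(\lambda_2)>1$. Thus, along the closed contour formed by the two sides of the cut, $F$ does not vanish and is positive at most once. Its winding number there is at most $1$ in modulus. By the argument principle, $F$ has at most two zeros in the cut disc, and one of them is $1$.

So the original equation has at most one root in the annulus. This root is real by symmetry, and it is negative because $\beta>1$ on $(g_*,1)$.
\end{proof}

\begin{lemma}\label{le:K}
Let $K=G-T(g)$. For every $z\in\cZ$ we have $\sup_i\sum_j|K_{ij}|z^j<\infty$.
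\end{lemma}
\begin{proof}
We first bound the expected number of visits to the state $(\ell,0)$ before level $0$. Let $p>0$ be the probability that an increment of $S_t$ is negative. Let $\epsilon_h$ be the probability that $S_t$ rises by at least $h$ before it first falls below its starting value. Then $\epsilon_h\le1-p$ and $\epsilon_h\to0$.

Start $S_t$ at $\ell$ and consider its successive strict minima. It becomes nonpositive without returning to $\ell$ with probability at least $p\prod_{h=1}^{\ell-1}(1-\epsilon_h)$. Call the reciprocal of this number $n_\ell$. Then $n_\ell$ bounds the expected number of visits from any initial state, and $n_\ell^{1/\ell}\to1$.

Start the walk and the free walk at $(1,i)$, and couple them until the first visit to phase $0$. Paths that reach level $0$ no later than this visit contribute equally to $G$ and to $T(g)$. A free path that is first in phase $0$ at a level $\ell\ge1$ has conditional expected final weight $z^j$ equal to $g(z)^\ell\le1$.

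Split each remaining path of the walk at its last visit $(\ell,0)$ to phase $0$ before level $0$. The next state has level at least $\ell-1$ and phase at most $1$, and all later steps are interior steps. Therefore
\[
\sum_j|K_{ij}|z^j\le1+z\sum_{\ell\ge1}n_\ell\,g(z)^{\ell-1}<\infty .\qedhere
\]
\end{proof}

\begin{lemma}\label{le:spec}
There is a probability vector $\gamma$ such that, for every $z\in\cZ$,
\[
\limsup_m\|G^m-\one\gamma^T\|_z^{1/m}\le\max\{g(z),\lambda_*\}.
\]
In particular, if $\mu_1>0$ then $\ts\le\max\{\omega,\lambda_*\}<1$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{le:K} at a point of $\cZ$ larger than $z$. It shows that $K$ is the limit, in the norm $\|\cdot\|_z$, of its truncations to finitely many columns. So $K$ is compact on $\ell^\infty_z$. Hence the spectrum of $G$ in $|\lambda|>g(z)$ consists of isolated eigenvalues of finite multiplicity. Moreover $Gw(z)\le g(z)w(z)+C\one$ for a constant $C$, so the powers of $G$ are bounded on $\ell^\infty_z$. The eigenvalues thus lie in the closed unit disc, and those of modulus $1$ are semisimple.

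Let $Gu=\lambda u$ with $0\ne u\in\ell^\infty_z$ and $r=|\lambda|>g(z)$. Take $y$ as in \eqref{eq:geom}, so that $g(y)<r$ and $\zeta(r)<y$. Since $Ku$ is bounded, the series $u=\sum_{n\ge0}\lambda^{-n-1}T(g)^nKu$ converges in $\ell^\infty_y$.

By \eqref{eq:qme} we have $B(\lambda)u=u$. The vector $x=u-u_0w(\zeta(\lambda))$ belongs to $\ell^\infty_y$, has $x_0=0$, and satisfies $x_j=(B(\lambda)x)_j$ for $j\ge1$. Hence $\|x\|_y\le a(r,y)\|x\|_y$, and $x=0$. So $u$ is a multiple of $w(\zeta(\lambda))$, and row $0$ of $B(\lambda)u=u$ reads $\beta(\lambda)=1$.

It follows that $1$ is a simple eigenvalue with eigenvector $\one$. By Lemma~\ref{le:root}, the rest of the spectrum has modulus at most $\max\{g(z),\lambda_*\}$. The spectral projection at $1$ is the limit of the stochastic matrices $G^m$, so it has the form $\one\gamma^T$. For the last assertion take $z=1$.
\end{proof}

For the lower bounds we need to construct eigenvectors.

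\begin{lemma}\label{le:eig}
Let $\mu_1>0$.
\begin{enumerate}
\item[\rm(i)] If $g_*<|\lambda|\le1$, then $\|(\lambda I-T(g))\,w(\zeta(\lambda))\|\le2$.
\item[\rm(ii)] Let $0<|\lambda|<1$, $z\in\cZ$ and $u\in\ell^\infty_z$. If $B(\lambda)u=u$ and $(\lambda I-T(g))u$ is bounded, then $Gu=\lambda u$ and $\gamma^Tu=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $\zeta=\zeta(\lambda)$ and $r=|\lambda|$. The claim is clear if $|\zeta|\le1$. Otherwise, choose interior points $(1,y_1)$ and $(r,y)$ of $\Omega$ with $y_1<|\zeta|<y$. By convexity, $a(r',|\zeta|)<1$ for some $r'\in[r,1]$. By Rouch\'e's theorem, $x\mapsto x(1-a(x,\zeta))$ has exactly one zero in $|x|\le r'$. Both $\lambda$ and $g(\zeta)$ are such zeros, so $\lambda=g(\zeta)$. Entry $j$ of the vector in (i) is then $\sum_{k<-j}g_k\zeta^{j+k}$, which has modulus at most $1$.

(ii) By Lemma~\ref{le:K}, the vector $x=\lambda u-Gu$ is bounded. The vectors $v_\ell=\lambda^\ell u-G^\ell u$ satisfy $v_0=0$ and $v_{\ell+1}=Gv_\ell+\lambda^\ell x$, so each of them is bounded. They also satisfy $v_\ell=B_{-1}v_{\ell-1}+B_0v_\ell+B_1v_{\ell+1}$ for $\ell\ge1$. Optional stopping gives $v_1=U_mv_{m+1}$ and $v_m=V_mv_{m+1}$. Therefore
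\[
x=v_1=\lambda^mU_m(I-GV_m)^{-1}x .
\]
Since $\ts<1$, the choice $\tG=G$ is tight. By Lemma~\ref{le:Z}, the right-hand side tends to zero, so $x=0$. Finally $\gamma^Tu=\gamma^TGu=\lambda\gamma^Tu$, which gives $\gamma^Tu=0$.
\end{proof}

\subsection{Quadratic convergence}
\begin{theorem}\label{th:qp}
Let the walk be nondegenerate and satisfy \eqref{eq:drift}.
\begin{enumerate}
\item[\rm(i)] If $\tG=\tG(g,\nu)$, then, whatever the sign of $\mu_1$,
\[
\limsup_k\|G-G_k\|^{1/2^k}\le\tau\kappa<1 .
\]
\item[\rm(ii)] If $\mu_1>0$, then $\tau=1$ and $\ts=\max\{\omega,\lambda_*\}<1$. For stochastic $\tG\in\EQT$, we have $\|G-G_k\|\to0$ if and only if the limit part of $\tG$ is nonzero. In that case \eqref{eq:bm} holds.
\item[\rm(iii)] If $\mu_1\le0$, then $\ts=1$ and $\|G-G_k\|\to0$ for every stochastic $\tG$. If $\mu_1=0$, then also $\tau=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with the values of $\tau$ and $\ts$, comparing the walk from a large phase $i$ with the free walk. If $\mu_1\ge0$, then $(V^m\one)_i\to1$ as $i\to\infty$, so $\tau=1$. Row $i$ of $G^m$ gives mass at least $\omega^m-o(1)$ to the phases above $i/2$, while row $0$ gives them mass $o(1)$. So $\ts\ge\omega$.

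Suppose that $\lambda_*>\omega$, and let $\lambda=-\lambda_*$. Then $a(\lambda_*,1)<1$, so $|\zeta(\lambda)|<1$. By Lemma~\ref{le:eig}, $w(\zeta(\lambda))$ is a bounded eigenvector of $G$ for $\lambda$, and hence $\ts\ge\lambda_*$. With Lemma~\ref{le:spec}, this gives the stated values of $\ts$.

(ii) By nondegeneracy, there is an interior step $(i,j)$ with $i+j<0$, and it has $i,j\le0$. Use this step at positive phases, and a boundary step with $i=-1$ at phase $0$. This gives the following \emph{descent property}. For all $n,r\ge1$ and from each phase at most $n$, with positive probability the walk goes down $r$ levels without any upward step and without exceeding phase $n$.

If the limit part of $\tG$ is nonzero, some column of $\tG$ has a positive limit. Hence $\inf_i\sum_{j\le n}\tG_{ij}>0$ for some $n\ge1$. By the descent property, \eqref{eq:tight} holds for all $r$ with $\mathcal F=\{0,\ldots,n\}$. If the limit part is zero, then $\tG\Pi_r\in\QT$ for all $r$. The columns of these matrices tend to zero, so $\tG$ is not tight. (Failure of convergence inside $\QT$ was already observed in \cite{BM}.) Now apply Theorem~\ref{th:gen}.

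(iii) For $i,m\ge t$, the entry $(U_m\one)_i$ is at most the probability that the free walk has not gone one level down within $t$ steps. As $\mu_1\le0$, this probability tends to zero as $t\to\infty$. For each of the finitely many $i<t$, we have $(U_m\one)_i\to0$ because $G$ is stochastic. So $\|U_m\|\to0$, and Lemma~\ref{le:err} applies.

(i) By the proofs of (ii) and (iii), Lemma~\ref{le:Z} applies for every sign of $\mu_1$. We have $H=K-(\one-T(g)\one)\nu^T$ and $H\one=0$. By Lemma~\ref{le:K},
\[
\|HG^m\|\le\Bigl(\sup_i\sum_j|H_{ij}|z_*^j\Bigr)\|G^m-\one\gamma^T\|_{z_*}
\]
with a finite first factor. The claim follows from Lemma~\ref{le:spec} and \eqref{eq:err}.
\end{proof}

Nondegenerate walks with $\mu_2\ge0$ and $\mu_1<0$, which violate \eqref{eq:drift}, are easier. Take $\lambda=1+t$ and $y=1-Mt$, with $M$ large and then $t>0$ small. A first-order expansion gives
\[
a(\lambda,1)<1,\qquad a(\lambda,y)<1,\qquad b(\lambda,1)+b(\lambda,y)<2 .
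\]
So $v=\one+w(y)$ satisfies $B(\lambda)v\le v$. Optional stopping gives $\|V^m\|\le2\lambda^{-m}$, and Lemma~\ref{le:err} yields quadratic convergence for every substochastic $\tG$.

In the remaining cases with $(\mu_1,\mu_2)\ne(0,0)$, the walk in the quarter plane is transient \cite[Section 3.3]{FMM}. Thus $\tG(g,e_0)$ gives quadratic convergence for every recurrent nondegenerate walk with nonzero interior drift.

\subsection{The exact convergence factor}
Let $\mu_1\ge0$ and $\tG=\tG(f,\nu)$ with $f(1)<1$. Write $T=T(f)$, $s=\one-T\one$ and $\eta_m^T=\nu^T\Pi_m$. Define
\[
x_0=f(1),\qquad x_m=\frac{\omega}{1+\omega-x_{m-1}} .
\]
A direct computation gives
\begin{equation}\label{eq:xm}
\frac{x_m-\omega}{1-x_m}=\omega^m\,\frac{x_0-\omega}{1-x_0}\quad(\mu_1>0),\qquad
\frac1{1-x_m}=m+\frac1{1-x_0}\quad(\mu_1=0).
\end{equation}
In both cases $x_m\to\omega$.

\begin{lemma}\label{le:row}
We have $\|G-X_m\|\ge\|(1-x_m)\eta_m-(1-\omega)\gamma\|_1\ge|x_m-\omega|$.
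\end{lemma}
\begin{proof}
In the modified chain, call a use of the term $s\nu^T$ of $\tG$ a restart. The paths without a restart contribute $Y_m=\Phi^m(T)$ to $X_m$. After the first restart, the chain is at level $m$ with phase distribution $\nu$. Hence
\[
X_m=Y_m+(\one-Y_m\one)\eta_m^T .
\]
The matrix $Y_m$ is in $\QT$, and its symbol takes the value $x_m$ at $1$. So its columns tend to zero and its row sums tend to $x_m$. Therefore $\lim_i(X_m)_{ij}=(1-x_m)(\eta_m)_j$.

By the proof of Theorem~\ref{th:qp}, $X_m\to G$ in norm. If $\mu_1>0$, then $\eta_m\to\gamma$, by the second formula in \eqref{eq:err} and Lemma~\ref{le:Z}. If $\mu_1=0$, then $1-x_m\to0$. Interchanging limits, we get $\lim_iG_{ij}=(1-\omega)\gamma_j$ in both cases. Fatou's lemma gives the first inequality, and summing the entries gives the second.
\end{proof}

In particular, if $\mu_1=0$, the choice $\tG(\frac12,e_0)$ gives $\|G-G_k\|\ge1/(2^k+2)$. Its convergence is then at best linear, whereas $\tG(g,e_0)$ converges quadratically. For $\mu_1>0$ we have the following result.

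\begin{theorem}\label{th:exact}
Let the walk be nondegenerate with $\mu_1>0$, $\mu_2<0$ and $d<0$. Let $\tG=\tG(f,\nu)$, where either $f=g$, or $f(1)<1$ and $f(1)\ne\omega$. Set $\varrho_0=g_*$ in the first case and $\varrho_0=\omega$ in the second. If $\lambda_*\le\varrho_0$, then for every $\nu$
\begin{equation}\label{eq:exact}
\lim_k\|G-G_k\|^{1/2^k}=\max\{\varrho_0,\lambda_*\}.
\end{equation}
If $\lambda_*>\varrho_0$, there is a nonzero vector $h$, independent of $\nu$, such that \eqref{eq:exact} holds whenever $\nu^Th\ne0$.
\end{theorem}
\begin{proof}
The upper bounds are given by Theorem~\ref{th:qp}. If $f(1)\ne\omega$ and $\lambda_*\le\omega$, the lower bound follows from Lemma~\ref{le:row} and \eqref{eq:xm}. For the other cases we test $\eta_m$ against eigenvectors of $G$.

\emph{Step 1: testing against an eigenvector.}
Let $Gu=\lambda u$ with $0<|\lambda|<1$, so that $\gamma^Tu=0$. Assume either that $u$ is bounded, or that $f=g$ and $u\in\ell^\infty_z$ for some $z\in\cZ$. In both cases $(\lambda I-T)u$ is bounded. Set
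\[
\xi_m^T=\nu^TV_mZ_m,\qquad c_m^T=\nu^TV_m(I-TV_m)^{-1}.
\]
From $\xi_m^T=\nu^TV_m+\xi_m^T(T+s\nu^T)V_m$ we get $\xi_m=(1+\xi_m^Ts)c_m$. By \eqref{eq:err},
\begin{equation}\label{eq:eta}
\eta_m^T=(\nu^T-\xi_m^TH)G^m .
\end{equation}
Since $Hu=(\lambda I-T)u-s\,\nu^Tu$, it follows that
\[
\eta_m^Tu=\lambda^m(1+\xi_m^Ts)\bigl(\nu^Tu-c_m^T(\lambda I-T)u\bigr).
\]
Here $\xi_m^Ts\ge0$. As $\|T\|<1$, the vectors $c_m^T$ increase to $c^T=\nu^TV(I-TV)^{-1}$ and converge to it in $\ell^1$. Hence
\begin{equation}\label{eq:test}
\liminf_m|\lambda|^{-m}|(\eta_m-\gamma)^Tu|\ge|\nu^Th(\lambda,u)|,
\end{equation}
where $h(\lambda,u)=u-V(I-TV)^{-1}(\lambda I-T)u$. For every bounded $u$, this can be rewritten as
\begin{equation}\label{eq:h}
h(\lambda,u)=(I-VT)^{-1}(I-\lambda V)u .
\end{equation}

\emph{Step 2: removing the weight when $f=g$.}
Let $\cN_m(z)=\sum_j|(\eta_m-\gamma)_j|z^j$ and $\varrho=\liminf_m\cN_m(1)^{1/m}$. Now $x_m=\omega$, so Lemma~\ref{le:row} gives $\|G-X_m\|\ge(1-\omega)\cN_m(1)$. It suffices to bound $\varrho$ from below.

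By \eqref{eq:eta}, $\eta_m^T-\gamma^T=(\nu^T-\xi_m^TH)(G^m-\one\gamma^T)$. Lemmas~\ref{le:Z}, \ref{le:K} and~\ref{le:spec} then give
\[
\limsup_m\cN_m(z')^{1/m}\le\max\{g(z'),\lambda_*\},\qquad z'\in\cZ .
\]
For $1\le z<z'$, H\"older's inequality yields
\begin{equation}\label{eq:holder}
\liminf_m\cN_m(z)^{1/m}\le\varrho^{\,t}\max\{g(z'),\lambda_*\}^{1-t},\qquad t=1-\frac{\log z}{\log z'} .
\end{equation}

\emph{Step 3: the case $\lambda_*>\varrho_0$.}
Let $\lambda=-\lambda_*$ and $u=w(\zeta(\lambda))$. Then $u\in\ell^\infty_{z_*}$ by \eqref{eq:geom}, and $Gu=\lambda u$ by Lemma~\ref{le:eig}. If $\varrho_0=\omega$, then $u$ is bounded, as seen in the proof of Theorem~\ref{th:qp}.

Put $h=h(\lambda,u)$. If $u$ is bounded, then $h\ne0$ by \eqref{eq:h}. If $u$ is unbounded, then $h\ne0$ because $h-u$ is bounded. Assume that $\nu^Th\ne0$.

If $\varrho_0=\omega$, Lemma~\ref{le:row} gives $\|G-X_m\|\ge(1-x_m)|\eta_m^Tu|$, and \eqref{eq:test} completes the proof. If $f=g$, then \eqref{eq:test} gives $\liminf_m\cN_m(z_*)^{1/m}\ge\lambda_*$. Apply \eqref{eq:holder} with $z=z_*$ and with $z'>z_*$ such that $g(z')<\lambda_*$. We obtain $\varrho\ge\lambda_*$.

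\emph{Step 4: the case $f=g$ and $\lambda_*\le g_*$.}
We use a family of eigenvectors whose eigenvalues approach $g_*$. For real $\lambda\in(g_*,1]$, let $\zeta_+(\lambda)$ be the larger root of $a(\lambda,\cdot)=1$. By \eqref{eq:geom}, this root is simple and greater than $1$. Define
\[
\begin{aligned}
\psi_1(\lambda)&=\nu^Tw(\zeta(\lambda))-c^T(\lambda I-T)w(\zeta(\lambda)),\\
\psi_2(\lambda)&=\nu^Tw(\zeta_+(\lambda))-\sum_{j\ge0}c_j\sum_{k<-j}g_k\,\zeta_+(\lambda)^{j+k},\\
\psi(\lambda)&=\bigl(b(\lambda,\zeta_+(\lambda))-1\bigr)\psi_1(\lambda)-\bigl(\beta(\lambda)-1\bigr)\psi_2(\lambda),
\end{aligned}
\]
where the $c_j$ are now the entries of $c$. By Lemma~\ref{le:eig}(i), the series defining $\psi_1$ converges uniformly on $g_*<|\lambda|\le1$. The double sum in $\psi_2$ is a power series in $1/\zeta_+$ with bounded coefficients. So $\psi$ is real analytic on $(g_*,1)$ and continuous at $1$. Since $\zeta(1)=\beta(1)=1$, formula \eqref{eq:h} gives
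\[
\psi(1)=\bigl(b(1,\zeta_+(1))-1\bigr)\,\nu^T(I-VT)^{-1}(\one-V\one).
\]

The first factor is positive, because $\sum_ib_{i,1}>0$. We show that every entry of $\one-V\one$ is positive. As $d<0$ and the times between visits to phase $0$ have finite mean, the level tends to $-\infty$ almost surely. Hence, for each $n$, there is an $r$ such that, from every phase at most $n$, with positive probability the level never rises by more than $r$. Combining this with the descent property, the walk has positive probability of never exceeding its initial level. Thus $\psi(1)>0$, and the zeros of $\psi$ in $(g_*,1)$ are isolated.

Now take $z\in\cZ$ with $z>z_*$, and put $\lambda=g(z)\in(g_*,1)$. Since $\zeta(\lambda)\le z_*$, we have $\zeta_+(\lambda)=z$. The vector
\[
u=(b(\lambda,z)-1)\,w(\zeta(\lambda))-(\beta(\lambda)-1)\,w(z)\in\ell^\infty_z
\]
satisfies $B(\lambda)u=u$. Entry $j$ of $(\lambda I-T)w(z)$ is $\sum_{k<-j}g_kz^{j+k}$, which is at most $1$. So Lemma~\ref{le:eig} gives $Gu=\lambda u$, and $\nu^Th(\lambda,u)=\psi(\lambda)$. By \eqref{eq:test}, we have $\liminf_m\cN_m(z)^{1/m}\ge g(z)$ whenever $\psi(g(z))\ne0$. Let $z\downarrow z_*$ through such points in \eqref{eq:holder}. For every $z'\in\cZ$ with $z'>z_*$ we get
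\[
g_*\le\varrho^{\,t}g(z')^{1-t},\qquad t=1-\frac{\log z_*}{\log z'} .
\]
If $z_*=1$, then $t=1$ and $\varrho\ge g_*$. If $z_*>1$, then $g'(z_*)=0$, so $\log g(z')=\log g_*+O(t^2)$ as $z'\downarrow z_*$. Hence $\log\varrho\ge\log g_*-O(t)$, and again $\varrho\ge g_*$.
\end{proof}

For $\mu_1>0$, the derivative $g'(1)$ has the sign of $\sum ja_{ij}\omega^i$. If this sum is negative and $\lambda_*<\omega$, then $\kappa<\omega=\tau\ts$. In that case the factor of $\tG(g,\nu)$ is strictly smaller than the bound \eqref{eq:bm}.

\section{The test problems}\label{sec:tests}
The three walks in \cite[Section 6]{BM} are nondegenerate and have $\mu_1>0>\mu_2$. Table~\ref{tab} lists their constants. In all three cases $z_*>1$, so $g_*$ is the least value of $\lambda$ in $\Omega$. It is the root in $(0,1)$ of
\[
\alpha_0(\lambda)+2\sqrt{\alpha_{-1}(\lambda)\alpha_1(\lambda)}=1,\qquad \alpha_j(\lambda)=\sum_ia_{ij}\lambda^i .
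\]

\begin{table}[ht]\footnotesize
\centering
\begin{tabular}{c|cccc|cc}
Test&$d$&$z_*$&$\omega$&$g_*$&steps, $\tG(\frac12,e_0)$&steps, $\tG(g,e_0)$\\\hline
1&$-5/18$&$1.30$&$3/4$&$0.628$&7&6\\
2&$-3/7$&$1.62$&$3/4$&$0.418$&7&5\\
3&$-1/8$&$1.003$&$90/91\approx0.9890$&$0.9882$&11&11
\end{tabular}
\caption{\footnotesize Constants of the test problems, with decimals rounded, and the numbers of steps reported in \cite[Table 2]{BM}.}\label{tab}
\end{table}

We check that $\lambda_*=0$. For $g_*<r<1$ we have $|\zeta(-r)|\le z_*<2$, and so
\[
\beta(-r)\le\sum_ib_{i,0}(-r)^i+2\Bigl|\sum_ib_{i,1}(-r)^i\Bigr| .
\]
For the three tests, the right-hand side equals $(3/r+2r-1)/9$, $(5/r+r-2)/16$ and $(1+r-2/r)/8$. Each of these is less than $1$ on the corresponding interval, so Lemma~\ref{le:root} gives $\lambda_*=0$.

By Theorem~\ref{th:exact}, the convergence factor is therefore exactly $\omega$ for $\tG(\frac12,e_0)$ and exactly $g_*$ for $\tG(g,e_0)$. We have not run new experiments, but these values agree with the published ones. As an illustration, in all six cases the reported number of steps is the least $k$ for which the factor raised to the power $2^k$ is below $10^{-9}$.

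\section{Conclusions}\label{sec:con}
Under \eqref{eq:A}, the defect-correction SDA is well defined for every substochastic initial approximation. When $G$ is stochastic and uniformly ergodic, tightness of a stochastic initial approximation is necessary and sufficient for quadratic convergence in norm. For nondegenerate walks satisfying \eqref{eq:drift}, the choice $\tG(g,\nu)$ converges quadratically even when $\rho(G)\rho(V)=1$ or $\ts=1$. Theorem~\ref{th:exact} gives the exact factors for all six doubling runs reported in \cite{BM}.

The analysis assumes exact arithmetic and, for $\tG(g,\nu)$, the exact symbol $g$. For this choice we have only upper bounds when $\mu_1\le0$ or $d=0$, and on the exceptional hyperplane of Theorem~\ref{th:exact}. We make no claim about the rate for walks with zero interior drift.

\end{document}
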